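\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}ar}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title[Exact minimax rates for divergence measures]{Divergence Measures Estimation and Its Exact Minimax Rates over Besov Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the minimax risk of estimating a $\phi$-divergence between two densities on the $d$-torus which lie in a ball of $\mathcal B^s_{p,q}$ and take values in $[\kappa_1,\kappa_2]$. The classical rate $n^{-\gamma}$, $\gamma=\min(1/2,4s/(4s+d))$, holds when $\theta=sp/d\ge\gamma$. When $\theta<\gamma$, one must add an explicit weighted norm of the Chebyshev coefficients of $\phi$. The formula is exact up to constants if $s<2$ or $\phi$ is a polynomial, hence on the whole Besov scale if $d\le4$. In the remaining cases it is exact up to a power of $\log n$. For the Renyi, Tsallis and Kullback-Leibler measures it reads
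\[
n^{-\theta}\exp\Big(-2\sqrt{\theta(1-2\theta)\log\rho\,\log n}\Big)(\log n)^{b},\qquad \rho=\frac{\sqrt{\kappa_2}+\sqrt{\kappa_1}}{\sqrt{\kappa_2}-\sqrt{\kappa_1}},
\]
with an explicit $b$. Asymptotic normality is obtained for $s>\max(d/4,d/(2p))$, and below this threshold no estimator is uniformly $\sqrt n$-consistent. Unequal sample sizes and paired samples are covered.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{General Introduction}

This paper is about the best accuracy with which a divergence between two densities can be estimated. Let $f$ and $g$ be probability density functions (\textit{pdf}'s) on the torus $D=\mathbb R^d/\mathbb Z^d$, and let
\begin{equation}
J(f,g)=\int_D\phi(f(x),g(x))\,dx .
\end{equation}
The main examples are the following.\\

\noindent (1) The $L_2^2$-divergence, for which $\phi(x,y)=(x-y)^2$.\\

\noindent (2) The Renyi and Tsallis families. For $\alpha>0$, $\alpha\ne1$, and $\mathcal I_\alpha=\int f^\alpha g^{1-\alpha}$,
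\[
\mathcal D_{R,\alpha}=\frac{\log \mathcal I_\alpha}{\alpha-1},\qquad \mathcal D_{T,\alpha}=\frac{\mathcal I_\alpha-1}{\alpha-1}.
\]

\noindent (3) The Kullback-Leibler measure $\mathcal D_{KL}=\int f\log(f/g)$.\\

The integrands in (2) and (3) are singular at zero. They are usually studied under the following condition, in which $0<\kappa_1<1<\kappa_2<\infty$.\\

\noindent\textbf{Boundedness Assumption (BD).} Both $f$ and $g$ take values in $I=[\kappa_1,\kappa_2]$.\\

Assumption (BD) is generally regarded as a convenience: it makes $J$ a smooth functional, which should be as easy to estimate as $\int f^2$. On H\"older balls this is so. We show that it fails on a large part of the Besov scale, Sobolev balls included, and that the ratio $\kappa_2/\kappa_1$ then enters the rate of convergence itself. Put
\begin{equation}
\rho=\frac{\sqrt{\kappa_2}+\sqrt{\kappa_1}}{\sqrt{\kappa_2}-\sqrt{\kappa_1}} .
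\end{equation}
On a Sobolev ball of smoothness $s<\min(d/4,2)$, with two samples of size $n$, the $L_2^2$-divergence has minimax risk of order $n^{-4s/(4s+d)}$. We shall see that the minimax risk of $\mathcal D_{KL}$ lies between two constant multiples of
\[
n^{-2s/d}\exp\Big(-\frac2d\sqrt{2s(d-4s)\log\rho\,\log n}\Big)(\log n)^{1/2+s/d}.
\]

\subsection{Statistical Estimation}

Following Ba, Lo and Ba \cite{BLB}, we distinguish three situations.\\

\noindent\textbf{(A)} One observes a sample $X_1,\dots,X_n$ from $f$, and $g$ is known.\\

\noindent\textbf{(B1)} One also observes an independent sample $Y_1,\dots,Y_m$ from an unknown $g$.\\

\noindent\textbf{(B2)} One observes $n=m$ independent copies of a pair $(X,Y)$ with marginal \textit{pdf}'s $f$ and $g$. The joint law is arbitrary and unknown.\\

For the class $\mathcal F$ of Assumption \ref{ass} below, the minimax risk in (B1) or (B2) is
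\[
\cR_{n,m}(J)=\inf_{\widehat J}\ \sup_{f,g\in\mathcal F}\big(\E(\widehat J-J(f,g))^2\big)^{1/2}.
\]
In (B2) the supremum also runs over the joint laws. Our risk bounds hold in both situations.

In \cite{BLB}, almost sure rates and asymptotic normality are studied for wavelet plug-in estimators, under (BD) and in the spaces $\mathcal B^s_{\infty,\infty}(\mathbb R)$. Optimality is not addressed there, and (B2) is raised but not treated.

The rate $n^{-1/2}+n^{-4s/(4s+d)}$ goes back to Bickel and Ritov \cite{BR} for quadratic functionals. For smooth integral functionals on H\"older balls, Birg\'e and Massart \cite{BM} proved that it is a lower bound, and Kerkyacharian and Picard \cite{KP} showed in dimension one that it is attained at low smoothness; see also \cite{TLRV,MTR}. Laurent \cite{La} built efficient estimators for $s>d/4$. For divergences, Krishnamurthy et al. \cite{KKPW} obtained the same lower bound on periodic H\"older balls and the upper bound $n^{-1/2}+n^{-3s/(2s+d)}$. Berrett and Samworth \cite{BS} gave efficient nearest neighbor estimators.

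Less is known when $p$ is small. Cai and Low \cite{CL05} treated the quadratic functional in the Gaussian model. Goldenshluger and Lepski \cite{GL} treated norms of densities on $\mathbb R^d$. For $\int f^K$ on a compact set, they record the classical rate under the condition $p\ge K$ (Part II, Section 4.2). Han, Jiao, Weissman and Wu \cite{HJWW} found a slower rate for the entropy over Lipschitz balls, caused by densities that approach zero, which (BD) excludes. To our knowledge, the minimax rate of the measures (2) and (3) under (BD) has not been determined even on Sobolev balls with $s<d/4$.

We use several known ideas. Unbiased estimation of an approximating polynomial, and lower bounds by matching moments, come from Lepski, Nemirovski and Spokoiny \cite{LNS}; see also \cite{CL11,JVHW,WY}. Trading the resolutions of the factors of a U-statistic against each other comes from \cite{KP,RLTV}. A factor $\exp(-c\sqrt{\log n})$ is the usual outcome of balancing $\rho^{-k}$ against $n^{-c/k}$, and we claim no novelty for that mechanism.

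The main new ingredient is the prior in the lower bound. Moment matching at a single scale loses a factor $k^p$ at degree $k$. We recover it with a branching random walk on the circle, whose finest steps have size $1/k$ and whose leaves are tilted at frequency $k$.

Section \ref{sec2} states the results for general $\phi$, and Section \ref{sec3} applies them to the measures above. Section \ref{sec4} contains the proofs. Some facts from approximation theory are collected in Section \ref{annexe}.

\subsection{Besov classes and smoothing of \textit{pdf}'s}

Fix $s>0$, $1\le p,q\le\infty$ and $L>0$. Let $r=\max(2,\lfloor s\rfloor+1)$, let $\omega(f,t)=\sup_{|y|\le t}\|\Delta_y^rf\|_p$ be the modulus of smoothness of order $r$, and put
\[
|f|_{s,p,q}=\big\|\big(2^{js}\omega(f,2^{-j})\big)_{j\ge0}\big\|_{\ell^q}.
\]

\begin{assumption}\label{ass}
$f$ and $g$ belong to the class $\mathcal F$ of \textit{pdf}'s with values in $I$ and with seminorm $|\cdot|_{s,p,q}$ at most $L$.
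\end{assumption}

Sobolev balls correspond to $p=q=2$. We write $F=(f,g)$ and
\[
a=\frac sd,\qquad \theta=ap,\qquad \gamma=\min\Big(\frac12,\frac{4a}{4a+1}\Big).
\]
We call $\theta\ge\gamma$ the \emph{regular zone} and $\theta<\gamma$ the \emph{sparse zone}. In the sparse zone, $\theta<1/2$ and $p<4$.

The constants $c,C$, and those implicit in $\asymp$, may depend on $d,s,p,q,L,I$ and $\phi$. They never depend on $F$, on the sample sizes or on the degree $k$ below. Sample sizes are assumed large enough.

Given a degree $k\ge1$ and a resolution $N\ge k^d$, put $H=N^{-1/d}$ if $s<2$, and $H=kN^{-1/d}$ if $s\ge2$. In Section \ref{annexe} we construct linear operators $A_N$, with bounded kernels $A_N(x,y)$, such that for $f\in\mathcal F$:\\

\noindent (P1) $\|A_N\|_{L^2\to L^2}\le C$ and $\sup_x\int A_N(x,y)^2dy\le CN$.\\

\noindent (P2) The values of $A_Nf$ lie within $Ck^{-2}$ of $I$.\\

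\noindent (P3) $\|f-A_Nf\|_p\le C\omega(f,H)\le Ck^sN^{-a}$.\\

The dependence of $A_N$ on $k$ is left implicit. Property (P2) is needed because a polynomial of high degree grows very fast outside $I$.

\section{RESULTS}\label{sec2}

\subsection{Main Results}

Our tool for the upper bounds is a result on polynomial integrands which keeps track of the degree. Let $R=1$ if $p\le2$, $R=2$ if $2<p\le3$, and $R=3$ if $3<p\le4$.

\begin{theorem}\label{th1}
Let $p\le4$, and let both sample sizes be at least $n$. Let $\psi$ be a polynomial in two variables of degree at most $k$, where $1\le k\le(\log n)^2$, such that $|\nabla^i\psi|\le k^i$ on $I^2$ for $0\le i\le4$.

\noindent (a) There is an estimator of $\int\psi(F)$ whose root mean squared error is at most $Ck^C(n^{-\gamma}+n^{-\theta})$. The term $n^{-\theta}$ can be omitted if $k\le R$.

\noindent (b) If $p<4$, $k\ge2R-1$ and $N\ge n/k$, there is an estimator whose root mean squared error at $F$ is at most
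\[
Ck^p\omega(F,H)^p+C2^{-ak}N^{-\theta}+\frac{C^k}{\sqrt n}\Big(\frac{kN}n\Big)^{(k-1)/2}+Ck^Cn^{-\gamma}.
\]
\end{theorem}

We now state the conditions on $\phi$. Parametrize $I$ by
\[
x(\xi)=\frac{\kappa_1+\kappa_2}2+\frac{\kappa_2-\kappa_1}2\cos\xi .
\]
Call a nonnegative sequence $e=(e_k)_{k\ge1}$ \emph{admissible} if there are $\sigma>1$ and $C$ such that $e_l\le C\sigma^{k-l}e_k$ for all $l\ge k$. Examples are $k^{-\beta}\rho^{-k}$ and $1_{\{k\le K\}}$.\\

\noindent C1-$\phi(e)$. We have $\phi(x(\xi),x(\xi'))=\sum_{i,l\ge0}c_{il}\cos i\xi\,\cos l\xi'$, with $\sum_{i+l=k}|c_{il}|\le Ce_k$ for $k\ge1$.\\

\noindent C2-$\phi(e)$. The section $\varphi=\phi(\cdot,1)$ satisfies $\varphi(x(\xi))=\sum_{k\ge0}c_k\cos k\xi$, with $\sum_{l\ge k}|c_l|\asymp e_k$ for $k\ge1$, and $\varphi''(1)\ne0$.\\

Every $\phi$ which is real analytic near $I^2$ satisfies C1-$\phi(e)$ for some admissible $e$. In the sparse zone, define
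\begin{equation}\label{Psi}
\theta_k=\frac{k\theta}{k-1+2\theta},\qquad \frac1\nu=\Big(1-\frac pq\Big)_+,\qquad
\Psi_n(e)=\Big\|\big(e_k\,k^{p+\theta}\,n^{-\theta_k}\big)_{k\ge2}\Big\|_{\ell^\nu}.
\end{equation}
The exponents $\theta_k$ decrease from $\theta_2<1/2$ to $\theta$. Put
\[
v_n(e)=\begin{cases}n^{-\gamma}&\text{in the regular zone,}\\ n^{-\gamma}+\Psi_n(e)&\text{in the sparse zone.}\end{cases}
\]
Finally let $e^\sharp_k=e_k$ if $s<2$, and $e_k^\sharp=k^{sp}e_k$ if $s\ge2$.\\

\noindent\textbf{I - Statements of the main results.}\\

The first result gives the minimax risk.

\begin{theorem}\label{th2}
Let $e$ be admissible.

\noindent (i) Under C1-$\phi(e)$, we have $\cR_{n,m}(J)\le Cv_{n\wedge m}(e^\sharp)$.

\noindent (ii) Under C2-$\phi(e)$, we have $\cR_{n,m}(J)\ge cv_n(e)$ for every $m$. This holds even if it is known that $g=1$.

\noindent In particular, suppose that both conditions hold and $n\le m$. Then
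\[
\cR_{n,m}(J)\asymp v_n(e)
\]
whenever $s<2$, or $\phi$ is a polynomial, or $\theta\ge\gamma$.
\end{theorem}

\begin{remark}
(a) One case is not settled up to constants: the sparse zone with $s\ge2$ and $\phi$ not a polynomial. There the two bounds differ by at most a factor $C(\log n)^{sp/2}$, by \eqref{tail} below. This case requires $d>4p$. It does not occur for $d\le4$, nor for Sobolev balls with $d\le8$.

(b) Under both conditions and for $n\le m$, the rate $n^{-1/2}$ is attainable if and only if $s\ge\max(d/4,d/(2p))$.

(c) The estimators use $s$, $p$ and $I$. We do not study adaptation.
\end{remark}

The second result gives asymptotic normality above this threshold. Let $h_1=\partial_1\phi(f,g)$ and $h_2=\partial_2\phi(f,g)$, and put
\[
\Gamma_{n,m}=\frac1n\sum_{i=1}^n\big(h_1(X_i)-\E h_1(X)\big)+\frac1m\sum_{i=1}^m\big(h_2(Y_i)-\E h_2(Y)\big).
\]

\begin{theorem}\label{th3}
Let C1-$\phi(e)$ hold for an admissible $e$, and let $s>\max(d/4,d/(2p))$. There is an estimator $\widehat J$ such that, uniformly under Assumption \ref{ass},
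\[
\E\big(\widehat J-J(f,g)-\Gamma_{n,m}\big)^2=o\big(1/(n\wedge m)\big).
\]
Hence in (B1), if both variances below are positive and $n,m\to\infty$,
\[
\Big(\frac{nm}{m\Var(h_1(X))+n\Var(h_2(Y))}\Big)^{1/2}\big(\widehat J-J(f,g)\big)\rightsquigarrow\mathcal N(0,1).
\]
In (B2), $\sqrt n(\widehat J-J(f,g))\rightsquigarrow\mathcal N\big(0,\Var(h_1(X)+h_2(Y))\big)$.
\end{theorem}

\noindent\textbf{II - Direct extensions.}\\

\noindent\emph{Symmetrized forms.} The two samples may be exchanged. If $\phi(1,\cdot)$ satisfies C2-$\phi(e)$, then $\cR_{n,m}(J)\ge cv_m(e)$. For symmetric $\phi$, the last assertion of Theorem \ref{th2} therefore holds for all $n,m$, with $v_{n\wedge m}(e)$.\\

\noindent\emph{One sample.} In (A) with $g=1$, the functional is $\int\varphi(f)$. Theorem \ref{th2} applies with $\phi(x,y)=\varphi(x)$ and $e_k=\sum_{l\ge k}|c_l|$, provided that this sequence is admissible and $\varphi''(1)\neq0$.\\

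\noindent\emph{The cube.} On $[0,1]^d$, for $s<1$ and with $r=1$, the Haar wavelet projection at a level $j$ with $2^{jd}\asymp N$ satisfies (P1)--(P3). The upper bounds use nothing else about $D$, and the perturbations in the lower bounds are supported inside the cube. So for $s<1$ the results hold without periodicity.

\section{Particular cases}\label{sec3}

In the regular zone, all the divergences below have minimax risk of order $(n\wedge m)^{-\gamma}$. In this section we assume $\theta<\gamma$. Put
\begin{equation}\label{V}
V_n(\beta)=n^{-\theta}\exp\Big(-2\sqrt{\theta(1-2\theta)\log\rho\,\log n}\Big)\,(\log n)^{\frac{p+\theta-\beta}2+\frac14(1-\frac pq)_+}.
\end{equation}
By Lemma \ref{laplace}, $v_n(e)\asymp V_n(\beta)$ when $e_k=k^{-\beta}\rho^{-k}$. By Lemma \ref{coef}, the coefficients of $x^\lambda$, $\log x$ and $x\log x$ have this order, with $\beta=1+\lambda$, $1$ and $2$ respectively, provided that $\lambda$ is not a nonnegative integer.

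Corollaries \ref{cor1} and \ref{cor2} are stated for $s<2$. For $s\ge2$ their lower bounds are unchanged, and their upper bounds are multiplied by $(\log n)^{sp/2}$.\\

\noindent\textbf{A - Renyi and Tsallis families.}\\

Take $\phi(x,y)=x^\alpha y^{1-\alpha}$ and $\beta_\alpha=\min(1+\alpha,2-\alpha)$. Splitting the sum at $i=k/2$ gives
\[
\sum_{i+l=k}(1+i)^{-1-\alpha}(1+l)^{\alpha-2}\le Ck^{-\beta_\alpha}.
\]
So C1-$\phi(e)$ holds with $e_k=k^{-\beta_\alpha}\rho^{-k}$. With the same $e$, condition C2-$\phi(e)$ is satisfied by $\phi(\cdot,1)$ if $\alpha\le1/2$, by $\phi(1,\cdot)$ if $\alpha\ge1/2$, and by their average for every $\alpha$. The Renyi case reduces to that of $\mathcal I_\alpha$, which stays in a compact interval on which the logarithm is bi-Lipschitz.

\begin{corollary}\label{cor1}
Let $s<2$, $\alpha>0$ and $\alpha\neq1$. If $\alpha\le1/2$ and $n\le m$, or if $\alpha\ge1/2$ and $m\le n$, then
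\[
\cR_{n,m}(\mathcal D_{R,\alpha})\asymp\cR_{n,m}(\mathcal D_{T,\alpha})\asymp V_{n\wedge m}(\beta_\alpha).
\]
For the symmetrized Tsallis measure, the same order holds for all $n$ and $m$.
\end{corollary}

\noindent\textbf{B - Kullback-Leibler Measure.}\\

Here $\phi(x,y)=x\log x-x\log y$ satisfies C1-$\phi(e)$ with $e_k=k^{-1}\rho^{-k}$. The sections $-\log y$ and $\frac12(x-1)\log x$ satisfy C2-$\phi(e)$ with the same $e$.

\begin{corollary}\label{cor2}
Let $s<2$. For $m\le n$ we have $\cR_{n,m}(\mathcal D_{KL})\asymp V_m(1)$. The symmetrized measure has minimax risk of order $V_{n\wedge m}(1)$ for all $n$ and $m$. The entropy $-\int f\log f$ has minimax risk of order $V_n(2)$.
\end{corollary}

\noindent\textbf{C - Polynomial functionals.}\\

We take $e_k=1_{\{k\le K\}}$.

\begin{corollary}
For every $s$ in the sparse zone and every integer $K\ge2$, the minimax risk of $\int f^K$ has order $n^{-\gamma}+n^{-\theta_K}$. For the $L_2^2$-divergence the same holds with $K=2$ and $n\wedge m$ in place of $n$.
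\end{corollary}

For example, on a Sobolev ball with $s<d/4$, the minimax rate of $\int f^3$ is $n^{-3s/(2s+d)}$.

\section{PROOFS}\label{sec4}

In Parts A, B and D we write $n$ for $n\wedge m$. The $L^2(\mathbb P)$ norm of a random variable $S$ is denoted by $\|S\|$.\\

\noindent\textbf{A - Proof of Theorem \ref{th1}.}

\begin{lemma}\label{U}
Let $\Lambda=\int P(A_{N_1}F,A_{N_2}F,A_{N_3}F,F)\,dx$, where $P$ is a polynomial of degree at most $k\le n/2$ which is affine in its last argument. Then $\Lambda$ has an unbiased estimator $\widehat\Lambda=\Lambda+\sum_{\ell=1}^kS_\ell$ with
\[
\|S_\ell\|\le\frac{C^\ell}{\sqrt{\ell!\,n}}\max\Big\{\|\partial^\ell P\|_\infty\prod_{j=2}^\ell\big(N_{(j)}/n\big)^{1/2}\Big\}.
\]
The maximum is over the partial derivatives of order $\ell$ that are not identically zero, evaluated at the arguments above. The numbers $N_{(1)}\ge\dots\ge N_{(\ell)}$ are the resolutions of the differentiated variables, with $F$ given resolution $\infty$.
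\end{lemma}

\begin{proof}
Call a \emph{unit} an observation in (B1), or a pair in (B2). Each monomial of $\Lambda$ is the integral of a known bounded kernel against a product of copies of $f$ and $g$. We estimate it by averaging the kernel over observations of the matching types taken from distinct units.

Write the Dirac mass at each observation as its law plus a centered measure, and expand. This is the Hoeffding decomposition, with
\[
S_\ell=\frac1{\ell!}\sum_{\iota\in\{1,2\}^\ell}U_\iota .
\]
Here $U_\iota$ is the average, over $\ell$-tuples of distinct units, of the completely centered version of a kernel $W_\iota$. This $W_\iota$ is the kernel of the $\ell$-th derivative of $\Lambda$ with respect to the components $\iota$ of $F$.

There are at least $(n/2)^\ell$ tuples. Terms that use different sets of units are orthogonal, and at most $\ell!$ tuples use the same set. Centering does not increase second moments. Hence
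\[
\|U_\iota\|^2\le\ell!\,(2\kappa_2/n)^\ell\|W_\iota\|_2^2 .
\]

By the chain rule, $W_\iota$ is a sum of at most $4^\ell$ kernels $\int w(x)\prod_jA_{N_{(j)}}(x,y_j)\,dx$, up to the order of the variables. Here $w=\partial^\ell P$, and $A_\infty$ is the identity, which occurs at most once. For fixed $y_2,\dots,y_\ell$, such a kernel is the adjoint of $A_{N_{(1)}}$ applied to $w\prod_{j\ge2}A_{N_{(j)}}(\cdot,y_j)$. By (P1), its squared $L^2$ norm in all variables is at most $C^\ell\|w\|_\infty^2\prod_{j\ge2}N_{(j)}$.
\end{proof}

\noindent\emph{Step 1: Taylor polynomials.} We apply Bernstein's growth inequality in each variable. A polynomial of degree at most $k$ which is bounded by $1$ on $I^2$ is bounded by $C$ at complex points within $O(k^{-2})$ of $I^2$, and by $C^k$ within $O(1)$ of $I^2$. By (P2), $|\nabla^i\psi|\le Ck^i$ for $i\le4$ on a square containing all values of all the $A_NF$.

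Let $\cT_j(y;z)$ be the Taylor polynomial of $\psi$ of order $j$ at $y$, evaluated at $z$. For $y,z$ in that square, since $R\le p\le R+1$,
\begin{equation}\label{taylor}
|\psi(z)-\cT_R(y;z)|\le C\min_{j\in\{R,R+1\}}(k|z-y|)^j\le Ck^p|z-y|^p .
\end{equation}

For a polynomial $G(z)$ whose coefficients may depend on $x\in D$, and for $Z=A_MF$, put
\[
\cL_M[G]=\int\big(G(Z)+\nabla G(Z)\cdot(F-Z)\big)dx .
\]
Then
\begin{equation}\label{lin}
\Big|\int G(F)-\cL_M[G]\Big|\le\int|F-Z|^2\sup_{z\in[Z,F]}|\nabla^2G(z)|\,dx .
\end{equation}

Each $G$ below is a polynomial $\cT_j(A_NF;\cdot)$ with $j\le R$, or a difference of two of them. So Lemma \ref{U} applies to $\cL_M[G]$. Cauchy's inequalities on polydiscs of radii $k^{-2}$ and $1$ give $|\partial^\ell P|\le C\,\ell!\min(k^{3+2\ell},C^k)$. Since $\ell!\le k^{\ell-1}$ for $\ell\le k$,
\begin{equation}\label{S}
\|S_\ell\|\le\frac{C^\ell\min(k^{3+2\ell},C^k)}{\sqrt n}\prod_{j=2}^\ell\Big(\frac{kN_{(j)}}n\Big)^{1/2}.
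\end{equation}
The resolution $M$ will always be the largest finite one. Since $N_{(1)}$ is omitted, at most $\deg G-1$ factors of the product involve $M$.\\

\noindent\emph{Step 2: proof of (a).} Put $N_\circ=c_\circ n/k^5$, $V=A_{N_\circ}F$ and $t=n^{1/2-\gamma}\in[1,\sqrt n]$. If $R=1$, let $\Lambda_\circ=\int\cT_1(V;F)$. If $R\ge2$, let
\[
\Lambda_\circ=\cL_{nt^2}[\cT_2(V;\cdot)]+\cL_{nt}[\cT_R(V;\cdot)-\cT_2(V;\cdot)].
\]

We apply \eqref{lin} and (P3). The first linearization occurs only for $p>2$, and its error is at most $Ck^C(nt^2)^{-2a}$. The second is nonzero only for $p>3$. With $Z=A_{nt}F$, its error is at most
\[
Ck^3\int|F-Z|^2\big(|F-V|+|F-Z|\big)\le Ck^C(nt)^{-2a}n^{-a}\le Ck^C(nt^2)^{-2a}.
\]
Also $(nt^2)^{-2a}=n^{-4a(1-\gamma)}\le n^{-\gamma}$.

For each term of $\Lambda_\circ$, the product in \eqref{S} is at most $kt\,(c_\circ k^{-4})^{(\ell-3)_+/2}$. If $c_\circ$ is a small enough constant, this gives $\sum_\ell\|S_\ell\|\le Ck^{10}t/\sqrt n$. Therefore
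\begin{equation}\label{base}
\Big\|\widehat\Lambda_\circ-\int\cT_R(V;F)\Big\|\le Ck^Cn^{-\gamma}.
\end{equation}
By \eqref{taylor} and (P3), $\int\cT_R(V;F)$ differs from $\int\psi(F)$ by at most $Ck^Cn^{-\theta}$. The two are equal if $k\le R$. This proves (a).\\

\noindent\emph{Step 3: proof of (b).} Put $b=kN/n\ge1$. By \eqref{taylor} and (P3),
\[
\Big|\int\psi(F)-\int\cT_R(A_NF;F)\Big|\le Ck^p\omega(F,H)^p .
\]
If $R=1$, we estimate $\int\cT_1(A_NF;F)$ without bias. By \eqref{S}, the standard deviation is at most $C^kb^{(k-1)/2}/\sqrt n$, and we are done.

Let $R\ge2$. Put $N_i=\max(2^{-i}N,N_\circ)$ and $U_i=A_{N_i}F$, and let $i_0$ be the first index with $N_i=N_\circ$. For $1\le i\le i_0$, put
\[
G_i=\cT_R(U_{i-1};\cdot)-\cT_R(U_i;\cdot),\qquad M_i=2^{k+ip/4}N .
\]
We have $\cT_R(A_NF;\cdot)=\cT_R(V;\cdot)+\sum_iG_i$. Our estimator is $\widehat\Lambda_\circ$ plus the unbiased estimators of the $\cL_{M_i}[G_i]$.

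For the bias, put $w=|F-U_{i-1}|+|F-U_i|+|F-A_{M_i}F|$, which is bounded. Compare the Hessians of both Taylor polynomials with $\nabla^2\psi$. On the segment in \eqref{lin} this gives $|\nabla^2G_i|\le Ck^4w^{R-1}\le Ck^4w^{p-2}$. By H\"older's inequality and (P3), the right side of \eqref{lin} is at most
\[
Ck^CM_i^{-2a}(2^{-i}N)^{-a(p-2)}=Ck^C2^{-2ak}\,2^{-ai(4-p)/2}N^{-\theta}.
\]
The sum over $i$ is at most $C2^{-ak}N^{-\theta}$.

For the variance, put $b_i=\max(1,2^{1-i}b)$. Then $b_i\le b$. Also $b_i\le Ck^42^{-i}b$, because $2^{1-i}N>N_\circ$. The product in \eqref{S} has at most $k-1$ factors, and at most $R-1$ of them involve $M_i$. Since $k-R\ge R-1$, its square is at most
\[
(2^{k+ip/4}b)^{R-1}b_i^{k-R}\le C^kb^{k-1}2^{-i(1-p/4)}.
\]
Summing the standard deviations over $\ell$ and $i$ gives $C^kb^{(k-1)/2}/\sqrt n$. Together with \eqref{base}, this proves (b). $\blacksquare$\\

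\noindent\textbf{B - Proof of Theorem \ref{th2} (i).}\\

By Lemma \ref{dec}, $\phi=\sum_{k\ge0}\psi_k$, where $\psi_0$ is constant and $\psi_k/(Ce_k)$ satisfies the derivative bounds of Theorem \ref{th1} (and $\psi_k=0$ if $e_k=0$). We discard the terms with $k>(\log n)^2$, at a cost $O(1/n)$. We estimate the other terms separately and add the errors.

In the regular zone we may replace $p$ by $\min(p,4)$, which enlarges $\mathcal F$ and keeps $\theta\ge\gamma$. Theorem \ref{th1}(a) then gives the total error $C\sum_ke_kk^Cn^{-\gamma}\le Cn^{-\gamma}$.

Now let $\theta<\gamma$. We have
\begin{equation}\label{thk}
\theta_k=\theta+\frac{\theta(1-2\theta)}{k-1+2\theta}.
\end{equation}
So for $j=\lceil\sqrt{\log n}\rceil+1$ we get $\Psi_n(e)\ge e_jn^{-\theta}\exp(-\sqrt{\log n})$. Let $\bar k=\lfloor C_1\sqrt{\log n}\rfloor$, with $C_1$ large in terms of $\sigma$. Since $e_k\le C\sigma^{j-k}e_j$ for $k\ge j$, for every fixed $C$ we have
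\begin{equation}\label{tail}
\sum_{k>\bar k/2}e_kk^Cn^{-\theta}\le o(1)\,\Psi_n(e).
\end{equation}
Theorem \ref{th1}(a) therefore handles all $k>\bar k$. It also handles $k\le R$.

For $\max(2,2R-1)\le k\le\bar k$, we use Theorem \ref{th1}(b) with
\begin{equation}\label{Nk}
N_k=C_0\,k^{-1}n^{k/(k-1+2\theta)} .
\end{equation}
For large $n$ we have $N_k\ge n/k$. Moreover
\[
N_k^{-\theta}=C_0^{-\theta}k^\theta n^{-\theta_k},\qquad n^{-1/2}(kN_k/n)^{(k-1)/2}=C_0^{(k-1)/2}n^{-\theta_k}.
\]
Choose the constant $C_0$ small. Then the second and third terms of Theorem \ref{th1}(b), multiplied by $e_k$, add up to at most $C\sup_{k\ge2}e_kn^{-\theta_k}\le C\Psi_n(e)$. The fourth terms add up to at most $Cn^{-\gamma}$.

For the first terms, note that
\begin{equation}\label{lac}
\log(N_k/N_{k+1})\ge\frac{(1-2\theta)\log n}{(k+1)^2}\ge c\qquad(k\le\bar k).
\end{equation}
So each dyadic interval contains a bounded number of the corresponding scales $H_k$. Hence the numbers $H_k^{-s}\omega(F,H_k)$ have $\ell^q$ norm at most $C$. By H\"older's inequality if $q>p$, and by $\ell^q\subset\ell^p$ otherwise,
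\[
\sum_ke_kk^p\omega(F,H_k)^p\le C\big\|(e_kk^pH_k^{sp})_k\big\|_{\ell^\nu}\le C\Psi_n(e^\sharp).
\]

Only the case $k=4$, $R=3$ is left. Here $p>3$, so we may apply Theorem \ref{th1}(b) with $p$ replaced by $3$ and $N=n^{4/(3+6a)}\ge n$. The error is at most $C(n^{-4a/(1+2a)}+n^{-\gamma})\le Cn^{-\gamma}$. $\blacksquare$\\

\noindent\textbf{C - Proof of Theorem \ref{th2} (ii).}\\

Take $g=1$, and in (B2) take $Y$ independent of $X$. The problem is then to estimate $\int\varphi(f)$ from $X_1,\dots,X_n$. We shall use the standard inequality
\begin{equation}\label{mod}
\omega(u,t)\le C\min\big(\|u\|_p,\ t^r\|\nabla^ru\|_p\big).
\end{equation}

\noindent\emph{Step 0: the term $n^{-\gamma}$.} This is classical \cite{BM}. Let $w\ne0$ be smooth, of mean zero, and supported inside the unit cube. Let $w_Q$ be its copies, dilated to the cubes $Q$ of a grid of mesh $h=1/\lceil n^{2/(4s+d)}\rceil$.

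For small $\tau$, the functions $f=1+\tau h^s\sum_Q\pm w_Q$ belong to $\mathcal F$, by \eqref{mod}. Since $\varphi''(1)\ne0$, they satisfy $|\int\varphi(f)-\varphi(1)|\ge c\tau^2h^{2s}$. With independent uniform signs, the $\chi^2$ distance between the mixture and the uniform sample is at most $\exp(C\tau^4n^2h^{4s+d})-1$. This gives the lower bound $cn^{-4s/(4s+d)}$.

The function $\tau\mapsto\int\varphi(1+\tau w)$ has a nonzero derivative at some small $\tau$. Comparing $\tau$ with $\tau+cn^{-1/2}$ gives the lower bound $cn^{-1/2}$.\\

From now on $\theta<\gamma$. Since $\varphi''(1)\neq0$, we have $e_2>0$, and so $\sqrt n\,\Psi_n(e)\to\infty$.\\

\noindent\emph{Step 1: choice of the degrees.} By C2-$\phi(e)$ and admissibility, there is a constant $l_0$ such that $\sum_{k\le l\le k+l_0}|c_l|\ge ce_k$ for all $k$. So if $e_k>0$, some $l\in[k,k+l_0]$ has $|c_l|\asymp e_l\asymp e_k$. Let
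\[
\mathcal K=\{2\le k\le\bar k:\ |c_k|\ge c\,e_k>0\},
\]
with $c$ small and $\bar k$ as in \eqref{tail}. The weights $k^{p+\theta}n^{-\theta_k}$ increase with $k$. Together with \eqref{tail}, this shows that restricting the norm in \eqref{Psi} to $\mathcal K$ loses only a constant factor.

Hence there are numbers $\tau_k\in[2^{-k},2]$, $k\in\mathcal K$, such that
\begin{equation}\label{tau}
\big\|(\tau_k^{1/p})_k\big\|_{\ell^q}\le C,\qquad \sum_{k\in\mathcal K}\tau_k|c_k|k^{p+\theta}n^{-\theta_k}\ge c\Psi_n(e).
\end{equation}
Indeed, take the extremal sequence in H\"older's inequality if $q>p$, or the indicator of the best index if $q\le p$, and add $2^{-k}$.

Define $N_k$ by \eqref{Nk}, now with a large constant $C_0$, and put $h_k=N_k^{-1/d}$.\\

\noindent\emph{Step 2: the cascade of degree $k$.} Fix $k\in\mathcal K$ and let $\bar\ell=\lceil(2/s)\log_2k\rceil$. We start from a cube $Q$ of side $2^{\bar\ell}h_k$, called the \emph{root}, which has level $\bar\ell$. For large $n$ we have $n|Q|\le1$, because $N_k/n\ge k^{-1}\exp(c\sqrt{\log n})$.

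Fix a small $\eta\le1/4$. The \emph{core} of a cube $B$ of level $\ell$ is the concentric cube whose side is shorter by the factor $1-\eta(\ell+1)^{-2}$. If $\ell\ge1$, we cut the core into $2^d$ equal children, of level $\ell-1$. Cubes of level $0$ are \emph{leaves}.

A cube of level $\ell$ has side between $2^{\ell-1}h_k$ and $2^\ell h_k$. The cores of the leaves fill at least a fraction $1-2d\eta$ of $Q$. Choose smooth functions $0\le\chi_B\le1$, supported in $B$ and equal to $1$ on its core, with
\[
|\nabla^r\chi_B|\le C(\ell+1)^{2r}(2^\ell h_k)^{-r}.
\]

Put $k_\ell=\lfloor k/(2(\ell+1)^2)\rfloor$ for $\ell<\bar\ell$, and $k_{\bar\ell}=0$. Then $k_0<k$ and $\sum_\ell k_\ell\le k$. Attach independent angles $\zeta_B\in[-\pi,\pi]$ to the cubes. At level $\ell$, their density is the Jackson kernel proportional to
\[
\Big(\frac{\sin(j\zeta/2)}{\sin(\zeta/2)}\Big)^6,\qquad j=\lfloor k_\ell/3\rfloor+1 .
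\]
This density is a trigonometric polynomial of degree at most $k_\ell$. It is bounded by $Cj(1+j|\zeta|)^{-6}$, so $\E|\zeta_B|^4\le C(k_\ell+1)^{-4}$. The angle of the root is uniform.

Let $B^+$ denote the parent of $B$, and define
\[
\xi_B=\sum_{B'\supseteq B}\zeta_{B'},\qquad x_B=x(\xi_B),\qquad u_Q=\sum_B(x_B-x_{B^+})\chi_B,
\]
with $x_{Q^+}=1$. If $B$ is the smallest cube containing $t$, then $1+u_Q(t)$ is a convex combination of $x_B$ and $x_{B^+}$. So $1+u_Q$ takes values in $I$, and it equals $x_B$ on the core of a leaf $B$.

Let $\mathbb P_\pm$ have density
\[
\prod_{\text{leaves }B}(1\pm\cos k\xi_B)
\]
with respect to the law of the angles. Given the angles of the other cubes, the factors are independent, and they have mean one because $k_0<k$. This has three consequences. The $\mathbb P_\pm$ are probability laws. Each $\zeta_B$ has at most twice its original density. For a leaf, $\xi_B$ has density $(1\pm\cos k\xi)/(2\pi)$ modulo $2\pi$.

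Since $(k_\ell+1)^{-1}\le C2^{\ell s/2}/k$ for all $\ell\le\bar\ell$, a cube $B$ of level $\ell$ satisfies
\begin{equation}\label{amp}
\E_\pm|x_B-x_{B^+}|^p\le C\big(2^{\ell s/2}/k\big)^p .
\end{equation}

The next lemma says that the two laws can be distinguished only through $k$ points clustered at the scale of a leaf, although $u_Q$ has increments of size only $1/k$ at that scale.

\begin{lemma}\label{casc}
For $t_1,\dots,t_j\in Q$, let $\delta_j(t_1,\dots,t_j)=(\E_+-\E_-)\prod_{i=1}^ju_Q(t_i)$. Then $\delta_j=0$ for $j<k$. For $j\ge k$, $\delta_j$ vanishes outside a subset of $Q^j$ of measure at most
\[
|Q|N_k\binom jk\Big(\frac C{N_k}\Big)^k|Q|^{j-k}.
\]
\end{lemma}

\begin{proof}
The value $u_Q(t)$ is a linear combination of $1$ and the $\exp(\pm\mathrm i\xi_B)$ with $B\ni t$. So $\prod_iu_Q(t_i)$ is a combination of characters $\exp(\mathrm i\sum_Bm_B\zeta_B)$ with $|m_B|\le\#\{i:t_i\in B\}$.

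The difference of the two densities is twice the sum of $\prod_{B\in S}\cos k\xi_B$ over the sets $S$ of leaves with odd cardinality. It is therefore a combination of characters $\exp(\mathrm ik\sum_B\epsilon_B\zeta_B)$. Here the $\epsilon_B$ are integers, $\epsilon_Q$ is odd, and the value of $\epsilon$ at a cube other than a leaf is the sum of its values at the children.

By independence, the product of two such characters has mean zero unless $|m_B+k\epsilon_B|\le k_\ell$ for every $\ell$ and every $B$ of level $\ell$. Descending from the root, we find a chain $B_0\subset\dots\subset B_{\bar\ell}=Q$ along which $\epsilon_B$ is odd, and so nonzero. Thus $\delta_j\ne0$ forces, for some chain,
\[
\#\{i:t_i\in B_\ell\}\ge k-k_\ell\qquad(0\le\ell\le\bar\ell).
\]
Taking $\ell=\bar\ell$ gives $j\ge k$.

Fix a chain and let $\ell(t)=\min\{\ell:t\in B_\ell\}$. Among the $k$ points with the smallest values of $\ell(t_i)$, at most $k_\ell$ lie outside $B_\ell$. These $k$ points therefore satisfy $\sum\ell(t_i)\le\sum_\ell k_\ell\le k$. The $k$-tuples with this property have measure at most
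\[
4^{dk}\Big(\int_Q4^{-d\ell(t)}dt\Big)^k\le4^{dk}\Big(\sum_{\ell\ge0}2^{-d\ell}h_k^d\Big)^k\le(C/N_k)^k .
\]
There are $\binom jk$ choices of the $k$ points, and $2^{d\bar\ell}=|Q|N_k$ chains.
\end{proof}

We now compare the values of the functional. On the core of a leaf, $(\E_+-\E_-)\varphi(1+u_Q(t))=c_k$. At any other point $t$, the moments of $u_Q(t)$ of order less than $k$ agree, by Lemma \ref{casc}. So the difference there has modulus at most $2\sum_{l\ge k}|c_l|\le C|c_k|$. Choose $\eta$ small enough, independently of $k$, and exchange the labels $\pm$ if $c_k<0$. Then
\begin{equation}\label{sep}
(\E_+-\E_-)\int_Q\varphi(1+u_Q)\ge|c_k|\,|Q|/2 .
\end{equation}

\noindent\emph{Step 3: the two priors.} In one half of the unit cube, take disjoint slabs of widths $1/(2k^2)$, $k\in\mathcal K$. Pack the $k$-th slab with disjoint roots of degree $k$. Their union $D_k$ has $|D_k|\ge ck^{-2}$. For a small constant $\tau_0\le1$, put
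\[
\varepsilon_k=\tau_0\tau_kk^pN_k^{-\theta},\qquad \pi_k=\varepsilon_k/|D_k| .
\]
Both $\sum_k\varepsilon_k$ and $\max_k\pi_k$ tend to $0$.

Independently, make each root in $D_k$ active with probability $\pi_k$. Give the active roots independent cascades, all drawn from $\mathbb P_+$ for the first prior and from $\mathbb P_-$ for the second. Let $u$ be the sum of the active $u_Q$, and let $\mu=\int u$. Let $\varpi$ be a fixed smooth function of integral one supported in the other half of the cube. Define
\[
f=1+u-\mu\varpi,\qquad \widetilde f=1+u-(\E\mu)\varpi .
\]

By Lemma \ref{casc} with $j=1$, $\E\mu$ is the same under both priors, and it tends to $0$. Since $n|Q|\le1$, we have $n\Var(\mu)\le C\sum_k\varepsilon_k\to0$. Hence
\begin{equation}\label{close}
\|f-\widetilde f\|_\infty=o_{\mathbb P}(n^{-1/2}).
\end{equation}

We check that $f\in\mathcal F$ with probability tending to one. It has integral one, and it takes values in $I$ when $\mu$ is small. Let $u_{k,\ell}$ be the part of $u$ which comes from the cubes of level $\ell$ in the active roots of $D_k$. Let $W_{k,\ell}=\sum|x_B-x_{B^+}|^p|B|$, summed over those cubes. By \eqref{amp},
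\[
\E W_{k,\ell}\le\overline W_{k,\ell}:=C\tau_0\tau_k2^{\ell sp/2}h_k^{sp}.
\]
The roots contribute independent terms of size at most $C/n$. Chebyshev's inequality gives
\[
\mathbb P(W_{k,\ell}>2\overline W_{k,\ell})\le C/(n\overline W_{k,\ell})\le Cn^{-1/2},
\]
because $\overline W_{k,\ell}\ge c2^{-\bar k}n^{-\theta_2}$. There are $O(\log n)$ pairs $(k,\ell)$. So with probability tending to one, $W_{k,\ell}\le2\overline W_{k,\ell}$ for all of them. On this event, \eqref{mod} yields
\[
2^{js}\omega(u_{k,\ell},2^{-j})\le C(\tau_0\tau_k)^{1/p}(\ell+1)^{2r}2^{-\ell s/2}\min(y^s,y^{s-r}),\qquad y=2^{j+\ell}h_k .
\]
By \eqref{lac}, the matrix $\min(y^s,y^{s-r})$, indexed by $(j,k)$, has row and column sums bounded uniformly in $\ell$. It is therefore bounded on $\ell^q$. Summing over $\ell$ and using \eqref{tau}, we get $|u|_{s,p,q}\le C\tau_0^{1/p}$. This is at most $L/2$ for small $\tau_0$. Since $\mu\to0$ in probability, the claim follows.

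By \eqref{sep} and \eqref{tau}, the means of $\int\varphi(\widetilde f)$ under the two priors differ by
\[
\Delta_n\ge\frac12\sum_k\varepsilon_k|c_k|\ge c\Psi_n(e).
\]
Its variance is at most $C\sum_Q|Q|^2\le C/n=o(\Delta_n^2)$. By \eqref{close}, $\int\varphi(f)$ is also within $o_{\mathbb P}(\Delta_n)$ of the corresponding mean.\\

\noindent\emph{Step 4: the two priors cannot be distinguished.} First suppose that we observe a Poisson process of intensity $2n\widetilde f$. Under each prior, its restrictions to the roots and to their complement are independent. The restriction to the complement has the same law under both priors.

On a root $Q\subset D_k$, let $\mathfrak l_u$ be the likelihood ratio of the intensity $2n(1+u)$ against $2n$. Let $\E_0$ be the expectation under the intensity $2n$, so that $\E_0\mathfrak l_u\mathfrak l_{u'}=\exp(2n\int_Quu')$. The two mixtures have likelihood ratios $1-\pi_k+\pi_k\E_\pm\mathfrak l_{u_Q}\ge1/2$. Their $\chi^2$ distance is thus at most
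\[
2\pi_k^2\,\E_0\big(\E_+\mathfrak l_{u_Q}-\E_-\mathfrak l_{u_Q}\big)^2=2\pi_k^2\sum_{j}\frac{(2n)^j}{j!}\|\delta_j\|_{L^2(Q^j)}^2 .
\]
We have $|\delta_j|\le2\kappa_2^j$ and $n|Q|\le1$. By Lemma \ref{casc}, the last expression is at most
\[
C\pi_k^2|Q|N_k\frac{(Cn/N_k)^k}{k!}.
\]
By \eqref{Nk}, the sum over all roots is at most
\[
\sum_{k\ge2}C^kN_k^{1-2\theta}\Big(\frac n{kN_k}\Big)^k\le\sum_{k\ge2}C^kC_0^{1-k},
\]
where $C$ does not depend on $C_0$. The quantity $1+\chi^2$ is multiplicative over independent components. So for $C_0$ large, the two mixtures are within $1/4$ in total variation.

Redefine $f=1$ on the event $f\notin\mathcal F$. The total variation distance between Poisson processes of intensities $2nf$ and $2n\widetilde f$ is at most $C\sqrt n\|f-\widetilde f\|_\infty$. By \eqref{close}, the two mixtures built from $f$ are within $1/4+o(1)$.

With probability tending to one, the process has at least $n$ points, and $n$ of them chosen at random form a sample from $f$. Suppose an estimator had maximal risk at most $\Delta_n/10$. Comparing it with the midpoint of the two means would give a test whose two error probabilities are each at most $1/25+o(1)$. This contradicts the total variation bound. Hence $\cR_{n,m}(J)\ge c\Psi_n(e)$. $\blacksquare$\\

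\noindent\textbf{D - Proof of Theorem \ref{th3}.}\\

We may replace $p$ by $\min(p,2)$, and then $\theta>1/2$. Choose $\lambda\in(1/2,1)$ with $\lambda\theta>1/2$, and put $N=n^\lambda$ and $U=A_NF$. For each $k\le(\log n)^2$, estimate
\[
\int\big(\psi_k(U)+\nabla\psi_k(U)\cdot(F-U)\big)
\]
by Lemma \ref{U}, and let $\widehat J$ be the sum of these estimators.

By \eqref{taylor}, the bias of the $k$-th term is at most $Ce_kk^CN^{-\theta}$. By \eqref{S}, $\sum_{\ell\ge2}\|S_\ell\|\le Ce_kk^C\sqrt N/n$. The term $S_1$ is the sum of the centered sample means of the two components of
\[
\nabla\psi_k(U)+A_N^*\big[\nabla^2\psi_k(U)(F-U)\big].
\]
This function is within $Ce_kk^CN^{-\theta/2}$ of $\nabla\psi_k(F)$ in $L^2$. Summing over $k$ gives the expansion, since the discarded parts of $\phi$ and $\nabla\phi$ are $O(1/n)$. The functions $h_1$ and $h_2$ are bounded, so the limit laws follow from Lindeberg's theorem. $\blacksquare$

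\section{Annexe}\label{annexe}

\noindent\textbf{The operators $A_N$.} Let $\Phi$ be a smooth even \textit{pdf} supported in the unit ball. Let $E_h$ be convolution with $h^{-d}\Phi(\cdot/h)$, and take $h=N^{-1/d}$.

If $s<2$, put $A_N=E_h$. This operator preserves the range $I$, and (P1) is clear. Property (P3) holds because $E_hf-f$ is half an average of second differences.

If $s\ge2$, put
\[
\Pi=\sum_{j=1}^r(-1)^{j+1}\binom rjE_{jkh},\qquad A_N=E_h+(\mathrm{Id}-E_h)\Pi .
\]
Property (P1) follows from Young's inequality. Property (P2) follows from
\[
\|(\mathrm{Id}-E_h)\Pi f\|_\infty\le Ch^2\|\nabla^2\Pi f\|_\infty\le Ck^{-2}.
\]
Finally, $\mathrm{Id}-A_N=(\mathrm{Id}-E_h)(\mathrm{Id}-\Pi)$, and $f-\Pi f$ is, up to sign, an average of $r$-th differences with steps at most $kh$. This gives (P3).

\begin{lemma}\label{dec}
Let $e$ be admissible and let C1-$\phi(e)$ hold. Then $\phi=\sum_{k\ge0}\psi_k$, where $\psi_k$ is a polynomial of degree at most $k$, and $|\nabla^j\psi_k|\le Ck^je_k$ on $I^2$ for $k\ge1$ and $0\le j\le4$.
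\end{lemma}

\begin{proof}
Rescale $I$ to $[-1,1]$. Let $T_i$ be the Chebyshev polynomials, with $T_i=0$ for $i<0$. Put $Q_i=\sum_{u=0}^8(-1)^u\binom8uT_{i-2u}$. Inverting this relation gives $T_i=\sum_{u\ge0}\binom{u+7}7Q_{i-2u}$.

For $i\ge16$ we have $Q_i=4^4(x^2-1)^4T_{i-8}$. Bernstein's inequality $|T_i^{(j)}(x)|\le Ci^j(1-x^2)^{-j/2}$ then gives $|Q_i^{(j)}|\le C(1+i)^j$ for $j\le4$.

Expand $\phi$ in the products $Q_i(x)Q_l(y)$, and let $\psi_k$ collect the terms with $i+l=k$. The moduli of their coefficients add up to at most $C\sum_{u,v\ge0}\binom{u+7}7\binom{v+7}7e_{k+2u+2v}\le Ce_k$.
\end{proof}

\begin{lemma}\label{coef}
For large $k$, the coefficients of $\varphi$ satisfy $|c_k|\asymp k^{-\beta}\rho^{-k}$ in the following cases: $\varphi=x^\lambda$ with $\lambda\notin\{0,1,2,\dots\}$ and $\beta=1+\lambda$; $\varphi=\log x$ and $\beta=1$; $\varphi=x\log x$ and $\beta=2$.
\end{lemma}

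\begin{proof}
We have $x(\xi)=\kappa|1+\rho^{-1}\exp(\mathrm i\xi)|^2$ with $\kappa=\rho(\kappa_2-\kappa_1)/4$. For $x^\lambda$, the binomial series and dominated convergence give
\[
c_k=2\kappa^\lambda\rho^{-k}\sum_{l\ge0}\binom\lambda{k+l}\binom\lambda l\rho^{-2l}\sim2\kappa^\lambda(1-\rho^{-2})^\lambda\binom\lambda k\rho^{-k},
\]
and $|\binom\lambda k|\asymp k^{-1-\lambda}$. For $\log x$ the coefficients are $c_k'=2(-1)^{k+1}\rho^{-k}/k$. For $x\log x$, differentiating in $\xi$ gives $c_k=(\kappa_2-\kappa_1)(c'_{k-1}-c'_{k+1})/(4k)$ for $k\ge2$.
\end{proof}

\begin{lemma}\label{laplace}
In the sparse zone, if $e_k=k^{-\beta}\rho^{-k}$, then $v_n(e)\asymp\Psi_n(e)\asymp V_n(\beta)$.
\end{lemma}

\begin{proof}
Put $k'=k-1+2\theta$ and $k_*=(\theta(1-2\theta)\log n/\log\rho)^{1/2}$. By \eqref{thk},
\[
e_kk^{p+\theta}n^{-\theta_k}\asymp n^{-\theta}\rho^{-2k_*}\,k^{p+\theta-\beta}\rho^{-(k'-k_*)^2/k'} .
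\]
On $k_*/2\le k'\le2k_*$, the last factor lies between two Gaussian functions centered at $k_*$ with widths of order $\sqrt{k_*}$. The contribution of the other indices is smaller by a factor $\exp(-ck_*)$. So the $\ell^\nu$ norm has order $n^{-\theta}\rho^{-2k_*}k_*^{p+\theta-\beta+1/(2\nu)}$, which is the order of \eqref{V}. It dominates $n^{-\gamma}$ because $\theta<\gamma$.
\end{proof}

\end{document}
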